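\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\mathrm d}
\newcommand{\na}{\nabla}
\newcommand{\1}{\mathbf 1}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Dimension-free a posteriori error bounds\\ for post-sampling reweighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Once the modes of a Gibbs measure have been found and sampled, their probabilities can be estimated by averaging, in each mode, the energy plus the logarithm of a density estimate. The bias of this average is a relative entropy, which Monte Carlo error bars ignore. We show that it is controlled by the empirical variance of the terms being averaged. The bound is non-asymptotic, does not depend on the dimension and uses no new evaluation of the energy. It requires a smooth density estimate without bottleneck and an upper bound on the Hessian of the energy, which need not be convex. For strongly log-concave density estimates we find the optimal constant in the large-sample limit. The main step extends the anti-concentration theorem of Eldan, Lee and Lehec from the Gaussian measure to all log-smooth measures satisfying a log-Sobolev inequality.
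\end{abstract}

\section{Introduction}

\paragraph{Weighting the modes after sampling.}
Suppose that the modes of a density proportional to $e^{-U}$ on $\R^d$ have been located and that a local sampler has been run in each of them. The probabilities of the modes are still missing, and they are a known weak point of samplers in high dimension~\cite{GNG}. Monmarch\'e~\cite{M} proposed to recover them from the stored positions and energies alone. A density estimate $\nu_k$ is fitted in mode $k$, and the $\nu_k$'s are mixed so as to minimize a Kullback--Leibler divergence. For separated modes, with samples $x_{k,1},\dots,x_{k,n}$ in mode $k$, the weights are explicit \cite[Remark~1]{M}:
\begin{equation}\label{eq:weights}
p_k\propto e^{-W_k},\qquad W_k=\frac1n\sum_{j=1}^n (U+\ln\nu_k)(x_{k,j}).
\end{equation}

Consider one mode and drop the index $k$. Write its density as $\mu=e^{F-U}$, where $F$ is the free energy, and set $w=U+\ln\nu$. If $\nu=\mu$ then $w$ is constant, equal to $F$. Otherwise $W$ converges to $F-\KL(\mu|\nu)$, a lower bound on $F$. The usual way to get an upper bound is to draw points from $\nu$ and compute their energies, which is what the post-sampling setting forbids. This raises the following question: \emph{can one tell, from the numbers $w(x_j)$ alone, how wrong their average is?}

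At first sight the answer is no. If $\mu$ is $\nu$ conditioned on a set $B$, all the $w(x_j)$ are equal, yet the error is $-\ln\nu(B)$. The error comes from the mass that $\nu$ puts where there are no samples, and in high dimension the samples cover almost nothing.

\paragraph{Our approach.}
We show that a one-sided curvature bound removes this obstruction. Assume that $\na^2U\leqslant\beta I_d$, and that $\nu$, which the user chooses, is $\beta$-log-smooth and satisfies a Gaussian isoperimetric inequality with constant $\alpha$. Set $\kappa=\beta/\alpha$ and let $s^2$ be the empirical variance of the $w(x_j)$. Our main result, Theorem~\ref{thm:main}, states that for $n\geqslant18\ln(6/\delta)$ independent samples, with probability at least $1-\delta$,
\begin{equation}\label{eq:intro}
|W-F|\leqslant C\kappa\Big(s^2+\frac{\ln(6/\delta)}n\Big),
\end{equation}
where $C$ is universal. No convexity, moment bound or functional inequality is asked of $\mu$. The same kind of bound follows for the relative error on the weights~\eqref{eq:weights} (Corollary~\ref{cor:weights}). When $\nu$ is $\alpha$-strongly log-concave, we also prove that
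\begin{equation}\label{eq:chain}
\frac1\kappa\,\KL(\nu|\mu)\ \leqslant\ \KL(\mu|\nu)\ \leqslant\ \frac\kappa2\,\Var_\mu(w),
\end{equation}
with optimal constants (Theorem~\ref{thm:sharp}). The variance therefore controls the reverse divergence used as an objective in~\cite{M} as well. No estimator based on positions and energies can improve on the order $\kappa s^2$ uniformly in the dimension (Proposition~\ref{prop:lower}).

The reason behind~\eqref{eq:intro} is that $\ln(\mu/\nu)$ cannot concentrate under $\mu$ around any value other than $0$. To prove this we push mass across a level set of $\mu/\nu$, on which the fluxes of $\mu$ and $\nu$ are proportional. We build a random displacement for which the flux of $\nu$ is at least its isoperimetric value, while the flux of every measure satisfying the curvature bound stays bounded.

\paragraph{Organization of the work.}
Earlier results are reviewed just below. Section~\ref{sec:cert} sets out the assumptions and the error bars, which are justified in Section~\ref{sec:analysis}. Section~\ref{sec:ex} is devoted to optimality.

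\paragraph{Relation with other results.}
Two-sided guarantees on free energies usually rest on further energy evaluations, as in bidirectional Monte Carlo~\cite{GGA} or annealing for log-concave targets~\cite{GLL}. The recent finite-sample bounds of~\cite{BS,Mic} use draws from the reference measure and depend on its overlap with the target. For samples of the target alone there are strong negative results. A distribution-free lower confidence bound on an entropy cannot exceed $O(\ln n)$~\cite{MS}, and polynomially many uniform points do not determine the volume of a convex body~\cite{Eldan}. The empirical variance of importance weights is also known to be an unreliable diagnostic~\cite{CD}.

The approximation $\KL\simeq\frac12\Var$ goes back to the cumulant expansion of Zwanzig~\cite{Zw}. Dehaene~\cite{Deh} justified it perturbatively for Laplace approximations of log-concave targets. When $\kappa=1$ and one of the two measures is Gaussian with covariance $\alpha^{-1}I_d$, \eqref{eq:chain} follows from a convexity theorem of W.-K.~Chen~\cite{Chen}, which is related to the small deviation inequality of Paouris and Valettas~\cite{PV}.

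The closest work is that of Eldan and Lee~\cite{EL}, completed by Lehec~\cite{Leh16}, on the Gaussian form of Talagrand's convolution conjecture. For Gaussian $\nu$ it gives $\nu(\mu/\nu>e^r)\leqslant C\kappa e^{-r}/\sqrt r$. One-dimensional versions for other reference measures are in~\cite{GLMRS}. Theorem~\ref{thm:level} gives this bound for non-Gaussian $\nu$ in any dimension, with $\sqrt\kappa$ in place of $\kappa$. It also remains informative for bounded $r$, which is what makes~\eqref{eq:intro} small when $s$ is small.

We take from~\cite{EL,Leh16} the idea of combining a Girsanov shift with semi-convexity. We also borrow the martingale proof of Bobkov's inequality~\cite{CHL,BM}, the contraction property of the F\"ollmer flow~\cite{MiSh}, and the Gaussian conditioning used for the proximal sampler~\cite{CCSW}.

\section{The certificate}\label{sec:cert}

\subsection{Prerequisite}\label{sec:pre}

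Measures are identified with their densities, and $\gamma$ is the standard Gaussian density on $\R^d$. With $\Phi$ the standard normal distribution function, $\I=\Phi'\circ\Phi^{-1}$ is the Gaussian isoperimetric function, with $\I(0)=\I(1)=0$. We fix $0<\alpha\leqslant\beta$, set $\kappa=\beta/\alpha$, and assume the following throughout.

\begin{enumerate}
\item \textbf{Energy.} The function $U:\R^d\to\R$ is such that $e^{-U}$ is integrable and $\na^2U\leqslant\beta I_d$, in the sense that $U-\beta|x|^2/2$ is concave. We write $F=-\ln\int e^{-U}$ and $\mu=e^{F-U}$.

\item \textbf{Density estimate.} The probability density $\nu=e^{-V}$ is $\mathcal C^2$, with $-\beta I_d\leqslant\na^2V\leqslant\beta I_d$. It satisfies Bobkov's inequality: for all Lipschitz $f:\R^d\to[0,1]$,
\begin{equation}\label{eq:bobkov}
\I\Big(\int f\,\dd\nu\Big)\leqslant\int\sqrt{\I(f)^2+\alpha^{-1}|\na f|^2}\,\dd\nu .
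\end{equation}
This holds for $\gamma$ with $\alpha=1$~\cite{Bob}, hence for the image of $\gamma$ by any $\alpha^{-1/2}$-Lipschitz map. It holds when $\na^2V\geqslant\alpha I_d$~\cite{BL}. Given the lower bound on $\na^2V$, it also follows from a log-Sobolev inequality, with $\alpha$ depending only on $\beta$ and the log-Sobolev constant~\cite{BL,BM}. Gaussian kernel estimates are thus covered, although with poor constants when the bandwidth is small.

\item \textbf{Input data.} We have i.i.d.\ samples $x_1,\dots,x_n$ with law $\mu$, and their energies. The density $\nu$ is treated as fixed. In other words, unlike in~\cite{M}, these $n$ samples have been held out from the fit of $\nu$.
\end{enumerate}

Some connectedness condition such as~\eqref{eq:bobkov} is unavoidable. Moving half of the mass of $\nu$ far away from the samples shifts $W$ by $\ln2$ and leaves $s$ essentially unchanged.

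\subsection{The error bars}\label{sec:bars}

\paragraph{One mode.} With $w=U+\ln\nu$, compute
\[
W=\frac1n\sum_{j=1}^nw(x_j),\qquad s^2=\frac1n\sum_{j=1}^n\big(w(x_j)-W\big)^2 .
\]
For a confidence parameter $\eta\in(0,1/18]$, the certificate is the statement
\begin{equation}\label{eq:cert}
W-\eta\ \leqslant\ F\ \leqslant\ W+C\kappa(s^2+\eta).
\end{equation}

\paragraph{Several modes.} Let $\mathcal D_1,\dots,\mathcal D_K$ be disjoint Borel sets of positive volume. The quantities of interest are the probabilities $q_k\propto\int_{\mathcal D_k}e^{-U}$, normalized to sum to $1$. A hard restriction to $\mathcal D_k$ would destroy the curvature bound, so we confine the $k$-th sampler with a flat-bottom harmonic restraint:
\[
U_k=U+\frac\lambda2\,\mathrm{dist}(\cdot,\mathcal D_k)^2,\qquad\mu_k=e^{F_k-U_k},
\]
where $\lambda\geqslant0$ and $F_k$ is the normalization. The function $\mathrm{dist}(x,\mathcal D_k)^2-|x|^2$ is an infimum of affine functions. Hence $\na^2U_k\leqslant(\beta+\lambda)I_d$, whatever the shape of $\mathcal D_k$.

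In each mode we take $n$ i.i.d.\ samples of $\mu_k$ and an estimate $\nu_k$ as in Section~\ref{sec:pre}. We compute $W_k$ and $s_k^2$ from $U_k+\ln\nu_k$. When all the samples lie in their own domain, the restraints vanish at these points and the $W_k$'s are those of~\eqref{eq:weights}. The certificate is then
\begin{equation}\label{eq:certK}
\max_k\Big|\ln\frac{p_k}{q_k}\Big|\ \leqslant\ (C+2)\,\frac{\beta+\lambda}\alpha\,\Big(\max_ks_k^2+\eta\Big).
\end{equation}

\begin{remark}[Change of variables]
The values $w(x_j)$ do not change when both measures are transported by a diffeomorphism, so the assumptions may be checked in any system of coordinates. For a Gaussian fit with covariance $\Sigma$, any $\kappa\geqslant1$ such that $\na^2U\leqslant\kappa\Sigma^{-1}$ is admissible. For a normalizing flow with Gaussian latent law, it is enough to bound from above the Hessian of the energy in the latent space.
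\end{remark}

\begin{remark}[Good estimates are recognized]
Let $\ell=\ln(\mu/\nu)$. We have $\KL(\mu|\nu)=\int(e^{-\ell}-1+\ell)\,\dd\mu$ and $e^{-r}-1+r\geqslant r^2/(2+r_+)$. If $\ell\leqslant L$, then $\E s^2\leqslant(2+L)\KL(\mu|\nu)$. In this case the width of~\eqref{eq:cert} is, on average, of order at most $\kappa(2+L)$ times the true bias, plus $\kappa\eta$.
\end{remark}

\section{Analysis}\label{sec:analysis}

From now on $\ell=\ln(\mu/\nu)=F-w$. We start with three elementary facts.

First, $\I$ is concave and symmetric around $1/2$, and $\I\I''=-1$. Setting $\J(p)=\bar p\sqrt{2\ln(1/\bar p)}$ with $\bar p=\min(p,1-p)$, we have (see \cite[Chapter~10]{BLM})
\begin{equation}\label{eq:IJ}
\I\leqslant\J\leqslant2\I .
\end{equation}

Second, if $\E e^{\varepsilon S}\leqslant e^{c\varepsilon^2/2}$ for all $\varepsilon\in\R$, then for any event $E$,
\begin{equation}\label{eq:SG}
|\E(\1_ES)|\leqslant\sqrt c\,\J(\PP(E)).
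\end{equation}
Indeed, Jensen's inequality gives $\PP(E)\exp(\varepsilon\E(S|E))\leqslant e^{c\varepsilon^2/2}$, which we optimize in $\varepsilon$. Since $S$ is centered, $E$ may be replaced by its complement.

Third, $U$ is locally Lipschitz. At any point $x$ of differentiability, $U(y)\leqslant U(x)+\na U(x)\cdot(y-x)+\beta|y-x|^2/2$ for all $y$. Inserting this in $\int e^{-U}$ gives $|\na U(x)|^2\leqslant2\beta U(x)+\text{constant}$. As $U$ lies below a quadratic function, $\na U$ and $\na\ell$ grow at most linearly.

\subsection{Integration by parts on the Wiener space}

Let $(X_t)_{t\in[0,1]}$ be the canonical process, $\PP_\gamma$ the Wiener measure and $(\mathcal F_t)$ the completed filtration. For a positive probability density $\rho=e^\psi\gamma$, set $\PP_\rho=e^{\psi(X_1)}\PP_\gamma$, so that $X_1$ has law $\rho$ under $\PP_\rho$. All these measures are equivalent. For a progressively measurable $\R^d$-valued process $\theta$, write
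\[
\zeta_t=\int_0^t\theta_{t'}\,\dd t',\qquad
S_\rho=\int_0^1\theta_t\cdot\dd X_t-\na\psi(X_1)\cdot\zeta_1,\qquad
Q=\int_0^1|\theta_t|^2\dd t+(\kappa-1)|\zeta_1|^2 .
\]

\begin{lemma}\label{lem:ibp}
Assume that $-\na^2\ln\rho\leqslant\kappa I_d$ and that $Q$ is bounded. Then
\begin{equation}\label{eq:mgf}
\E_\rho\, e^{\varepsilon S_\rho-\varepsilon^2Q/2}\leqslant1\quad\text{for all }\varepsilon\in\R,\qquad\E_\rho S_\rho=0,\qquad\E_\rho S_\rho^2\leqslant\E_\rho Q .
\end{equation}
Moreover, for any locally Lipschitz $g\in L^2(\rho)$ with $\na g\in L^1(\rho)$,
\begin{equation}\label{eq:ibp}
\E_\rho\big(\na g(X_1)\cdot\zeta_1\big)=\E_\rho\big(g(X_1)S_\rho\big).
\end{equation}
\end{lemma}

\begin{proof}
For almost all $x$ and all $y$, we have $\psi(x+y)\geqslant\psi(x)+\na\psi(x)\cdot y-(\kappa-1)|y|^2/2$. For $g\geqslant0$, Girsanov's theorem thus gives
\begin{align*}
\int g\,\dd\rho&=\E_\gamma\Big[(ge^\psi)(X_1+\varepsilon\zeta_1)\exp\Big(-\varepsilon\int_0^1\theta_t\cdot\dd X_t-\frac{\varepsilon^2}2\int_0^1|\theta_t|^2\dd t\Big)\Big]\\
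&\geqslant\E_\rho\Big[g(X_1+\varepsilon\zeta_1)\,e^{-\varepsilon S_\rho-\varepsilon^2Q/2}\Big],
\end{align*}
with equality at $\varepsilon=0$. The case $g=1$ is the first claim. It shows that $S_\rho$ has all exponential moments, and expanding at $\varepsilon=0$ gives the rest of~\eqref{eq:mgf}.

If $g\geqslant0$ is bounded and Lipschitz, it is almost surely differentiable at $X_1$. By dominated convergence, the last expectation is differentiable at $\varepsilon=0$. It is maximal there, which gives~\eqref{eq:ibp}. Adding a constant removes the sign condition. In the general case, apply this to $g\,\chi(\cdot/R)$, where $\chi$ is smooth, compactly supported and equal to $1$ near $0$, and let $R\to\infty$.
\end{proof}

We also need the classical description of $\PP_\rho$ due to F\"ollmer~\cite{Fol,Leh13}. Let $\rho$ be as in Lemma~\ref{lem:ibp}, with a finite second moment, so that $\na\psi\in L^2(\rho)$. Set $\psi_t(x)=\ln\int e^{\psi(x+\sqrt{1-t}\,z)}\gamma(z)\dd z$ and $u_t=\na\psi_t(X_t)$. Then, for some $(\mathcal F_t)$-Brownian motion $B$ under $\PP_\rho$,
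\begin{equation}\label{eq:follmer}
\dd X_t=u_t\,\dd t+\dd B_t,\qquad u_t=\E_\rho\big(\na\psi(X_1)\,|\,\mathcal F_t\big),\qquad\E_\rho\,\psi(X_1)=\frac12\E_\rho\int_0^1|u_t|^2\dd t .
\end{equation}

\subsection{Case with a log-concave density estimate}

In this section $\na^2V\geqslant\alpha I_d$. In the proofs we rescale the space so that $\alpha=1$ and $\beta=\kappa$. We write $\mu=e^\psi\gamma$ and $\nu=e^{-\phi}\gamma$, so that $\ell=\psi+\phi$, and we set $\phi_t(x)=-\ln\int e^{-\phi(x+\sqrt{1-t}\,z)}\gamma(z)\dd z$. Then
\begin{equation}\label{eq:H}
0\leqslant\na^2\phi_t\leqslant(\kappa-1)I_d .
\end{equation}
The lower bound is Pr\'ekopa's theorem. The upper bound holds because $\na^2\phi_t$ is an average of $\na^2\phi$ minus a covariance matrix. By~\eqref{eq:follmer} and It\^o's formula, under $\PP_\nu$,
\begin{equation}\label{eq:sde}
\dd X_t=-\na\phi_t(X_t)\dd t+\dd B_t,\qquad\dd\big(\na\phi_t(X_t)\big)=H_t\,\dd B_t,\qquad H_t=\na^2\phi_t(X_t).
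\end{equation}
The drift is Lipschitz, so the first equation has a unique strong solution and $B$ generates the filtration.

\begin{proposition}\label{prop:level}
If $\na^2V\geqslant\alpha I_d$ then, for all $r\in\R$,
\[
e^r\,\I\big(\nu(\ell>r)\big)\leqslant\sqrt{\kappa+1}\;\J\big(\mu(\ell>r)\big).
\]
\end{proposition}

The displacement $\theta$ will be designed under $\PP_\nu$ and its cost will be paid under $\PP_\mu$. These measures may be nearly singular, which is why we need an almost sure bound on $Q$.

\begin{proof}
Let $E=\{\ell(X_1)>r\}$.

\emph{Step 1: the two fluxes are proportional.} Let $\theta$ be such that $Q$ is bounded. Take a smooth non-decreasing $f$, equal to $0$ on $(-\infty,r]$ and to $1$ on $[r+h,\infty)$, and set $g(y)=\int_{-\infty}^ye^{-z}f'(z)\dd z$. Then $\na(f\circ\ell)=e^\ell\,\na(g\circ\ell)$, and this vector field is in $L^1(\nu)$ since $\na\ell$ grows at most linearly. As $\PP_\mu=e^{\ell(X_1)}\PP_\nu$, applying~\eqref{eq:ibp} to both measures gives
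\[
\E_\nu\big(f(\ell(X_1))S_\nu\big)=\E_\nu\big(\na(f\circ\ell)(X_1)\cdot\zeta_1\big)=\E_\mu\big(\na(g\circ\ell)(X_1)\cdot\zeta_1\big)=\E_\mu\big(g(\ell(X_1))S_\mu\big).
\]
Letting $h\to0$, we obtain
\begin{equation}\label{eq:flux}
e^r\,\E_\nu(\1_ES_\nu)=\E_\mu(\1_ES_\mu).
\end{equation}

\emph{Step 2: a direction that realizes the isoperimetric flux.} Fix $\varepsilon\in(0,1/2)$. The $\PP_\nu$-martingale $M_t=\varepsilon+(1-2\varepsilon)\PP_\nu(E|\mathcal F_t)$ takes values in $[\varepsilon,1-\varepsilon]$ and can be written $\dd M_t=\sigma_t\cdot\dd B_t$. Define
\[
\tau_t=\int_0^t\frac{|\sigma_{t'}|^2}{\I(M_{t'})^2}\,\dd t',\qquad\xi_t=e^{-\tau_t/2}\frac{\sigma_t}{\I(M_t)},\qquad\text{so that}\quad\int_0^1|\xi_t|^2\dd t=1-e^{-\tau_1}\leqslant1 .
\]
Since $\I\I''=-1$, It\^o's formula gives
\[
\dd\big(e^{-\tau_t/2}\I(M_t)\big)=e^{-\tau_t/2}\I'(M_t)\,\dd M_t-\sigma_t\cdot\xi_t\,\dd t .
\]
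The first integrand is bounded and $\I(M_1)=\I(\varepsilon)$. Hence
\begin{equation}\label{eq:iso}
(1-2\varepsilon)\,\E_\nu\Big(\1_E\int_0^1\xi_t\cdot\dd B_t\Big)=\E_\nu\int_0^1\sigma_t\cdot\xi_t\,\dd t\geqslant\I(M_0)-\I(\varepsilon).
\end{equation}

\emph{Step 3: the displacement and its cost.} Let $\zeta$ solve $\dot\zeta_t=\xi_t-H_t\zeta_t$ with $\zeta_0=0$, and take $\theta=\dot\zeta$. By~\eqref{eq:sde} and the product rule,
\[
S_\nu=\int_0^1\theta_t\cdot\dd X_t+\na\phi(X_1)\cdot\zeta_1=\int_0^1(\theta_t+H_t\zeta_t)\cdot\dd B_t=\int_0^1\xi_t\cdot\dd B_t .
\]
Since $H_t\geqslant0$, we have $|\zeta_t|\leqslant\int_0^t|\xi|$, and therefore
\[
|\zeta_1|^2+2\int_0^1\zeta_t\cdot H_t\zeta_t\,\dd t=2\int_0^1\xi_t\cdot\zeta_t\,\dd t\leqslant\Big(\int_0^1|\xi_t|\,\dd t\Big)^2\leqslant1 .
\]
By~\eqref{eq:H}, $|\theta_t|^2\leqslant2|\xi_t|^2+2(\kappa-1)\,\zeta_t\cdot H_t\zeta_t$. Thus $Q\leqslant2+(\kappa-1)=\kappa+1$ almost surely, under $\PP_\nu$ and hence under $\PP_\mu$.

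By~\eqref{eq:mgf} and~\eqref{eq:SG}, the right-hand side of~\eqref{eq:flux} is at most $\sqrt{\kappa+1}\,\J(\mu(\ell>r))$. We bound the left-hand side from below with~\eqref{eq:iso} and let $\varepsilon\to0$, so that $M_0\to\nu(\ell>r)$.
\end{proof}

Another choice of $\theta$ gives the optimal bound on the bias.

\begin{theorem}\label{thm:sharp}
If $\na^2V\geqslant\alpha I_d$, then
\[
\KL(\nu|\mu)\leqslant\kappa\,\KL(\mu|\nu)\qquad\text{and}\qquad\KL(\mu|\nu)\leqslant\frac\kappa2\,\Var_\mu(w),
\]
where the variance is $+\infty$ if $w\notin L^2(\mu)$.
\end{theorem}

\begin{proof}
We may assume that $\KL(\mu|\nu)<\infty$, since otherwise $w\notin L^2(\mu)$ and there is nothing to prove. As $\nu$ has Gaussian tails, $\mu$ then has a finite second moment.

We work under $\PP_\mu$, with $u$ and $B$ given by~\eqref{eq:follmer}. Let $Y$ solve $\dd Y_t=v_t\dd t+\dd B_t$, with $v_t=-\na\phi_t(Y_t)$ and $Y_0=0$. By~\eqref{eq:sde}, $Y$ has law $\PP_\nu$ and $v$ is a martingale. Take $\theta=u-v$, so that $\zeta_1=X_1-Y_1$. Denote by $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ the scalar product and norm of $L^2(\PP_\mu\otimes\dd t)$. From~\eqref{eq:follmer} and the martingale property,
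\begin{align*}
\E\,\psi(X_1)&=\tfrac12\|u\|^2,&\E\big(\na\psi(X_1)\cdot\zeta_1\big)&=\langle u,\theta\rangle,\\
\E\,\phi(Y_1)&=-\tfrac12\|v\|^2,&\E\big(\na\phi(Y_1)\cdot\zeta_1\big)&=-\langle v,\theta\rangle .
\end{align*}
We use the convexity of $\phi$ at $Y_1$ in the first line below. In the second, we use the semi-convexity of $\psi$ at $X_1$ and $\E|\zeta_1|^2\leqslant\|\theta\|^2$:
\begin{align*}
\KL(\mu|\nu)&=\E(\psi+\phi)(X_1)\geqslant\tfrac12\|u\|^2-\tfrac12\|v\|^2-\langle v,\theta\rangle=\tfrac12\|\theta\|^2,\\
\KL(\nu|\mu)&=-\E(\psi+\phi)(Y_1)\leqslant\tfrac12\|v\|^2-\tfrac12\|u\|^2+\langle u,\theta\rangle+\tfrac{\kappa-1}2\|\theta\|^2=\tfrac\kappa2\|\theta\|^2 .
\end{align*}
This proves the first inequality. Using instead the convexity of $\phi$ at $X_1$,
\[
\KL(\mu|\nu)\leqslant\tfrac12\|u\|^2-\tfrac12\|v\|^2+\E\big(\na\phi(X_1)\cdot\zeta_1\big)=\E\big(\na\ell(X_1)\cdot\zeta_1\big)-\tfrac12\|\theta\|^2 .
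\]
Assume that $\ell\in L^2(\mu)$. Apply Lemma~\ref{lem:ibp} to $g=\ell$, with $\theta$ set to zero once $\int_0^t|\theta|^2$ reaches a level $R$. Use the Cauchy--Schwarz inequality and $Q\leqslant\kappa\int_0^1|\theta|^2$, then let $R\to\infty$, which is allowed since $\na\ell\in L^2(\mu)$. This gives
\[
\E\big(\na\ell(X_1)\cdot\zeta_1\big)\leqslant\sqrt{\kappa\Var_\mu(\ell)}\;\|\theta\|\leqslant\tfrac\kappa2\Var_\mu(\ell)+\tfrac12\|\theta\|^2 .
\]
Since $\Var_\mu(\ell)=\Var_\mu(w)$, the second inequality follows.
\end{proof}

\subsection{Case with a general density estimate}

We return to the assumptions of Section~\ref{sec:pre}.

\begin{theorem}\label{thm:level}
For all $r\in\R$,
\begin{equation}\label{eq:level}
e^r\,\I\big(\nu(\ell>r)\big)\leqslant20\sqrt\kappa\;\I\big(\mu(\ell>r)\big).
\end{equation}
In particular, for $r\geqslant1$,
\begin{equation}\label{eq:anti}
\nu(\ell>r)\leqslant12\,e^{-r}\sqrt{\kappa/r},\qquad\mu(r<\ell\leqslant r+1)\leqslant33\sqrt{\kappa/r}.
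\end{equation}
\end{theorem}

\begin{proof}
Let $A=\{\ell>r\}$, and let $\bar\mu,\bar\nu$ be the convolutions of $\mu,\nu$ with $\mathcal N(0,I_d/(2\beta))$. For $y\in\R^d$, consider the probability densities
\[
\mu_y(x)\propto\mu(x)e^{-\beta|x-y|^2},\qquad\nu_y(x)\propto\nu(x)e^{-\beta|x-y|^2}.
\]
They satisfy $\mu=\int\mu_y\,\bar\mu(y)\dd y$ and $\nu=\int\nu_y\,\bar\nu(y)\dd y$, as well as
\[
\beta I_d\leqslant-\na^2\ln\nu_y\leqslant3\beta I_d,\qquad-\na^2\ln\mu_y\leqslant3\beta I_d,\qquad\ln\frac{\mu_y}{\nu_y}=\ell+\ln\frac{\bar\nu(y)}{\bar\mu(y)} .
\]
So $A$ is a level set of $\mu_y/\nu_y$ for every $y$. Set $p(y)=\nu_y(A)$. Proposition~\ref{prop:level}, applied with condition number $3$, and~\eqref{eq:IJ} give
\[
e^r\,\I(p(y))\,\bar\nu(y)\leqslant4\,\I(\mu_y(A))\,\bar\mu(y).
\]
Integrating in $y$ and using the concavity of $\I$,
\begin{equation}\label{eq:loc}
e^r\int\I(p)\,\dd\bar\nu\leqslant4\,\I(\mu(A)).
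\end{equation}

Next, $\na p(y)=2\beta\,\mathrm{Cov}_{\nu_y}(\1_A,x)$. Since $\nu_y$ is $\beta$-strongly log-concave, its centered one-dimensional marginals satisfy the assumption of~\eqref{eq:SG} with $c=1/\beta$. Hence $|\na p|\leqslant2\sqrt\beta\,\J(p)\leqslant4\sqrt\beta\,\I(p)$.

Finally, $\bar\nu$ satisfies~\eqref{eq:bobkov} with $\alpha^{-1}+(2\beta)^{-1}$ in place of $\alpha^{-1}$. This is the usual tensorization. One applies~\eqref{eq:bobkov} to $x\mapsto\int f(x+z/\sqrt{2\beta})\gamma(z)\dd z$, then the Gaussian Bobkov inequality in $z$, then Minkowski's inequality. Taking $f=p$,
\[
\I(\nu(A))\leqslant\sqrt{1+16\kappa+8}\int\I(p)\,\dd\bar\nu\leqslant5\sqrt\kappa\int\I(p)\,\dd\bar\nu .
\]
Together with~\eqref{eq:loc}, this is~\eqref{eq:level}.

If $r\geqslant1$ then $\nu(A)\leqslant e^{-r}\leqslant1/2$, so $\I(\nu(A))\geqslant\nu(A)\sqrt{r/2}$ by~\eqref{eq:IJ}. Since $\I\leqslant1/\sqrt{2\pi}$, the first bound in~\eqref{eq:anti} follows. The second comes from $\mu(r<\ell\leqslant r+1)\leqslant e^{r+1}\nu(A)$.
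\end{proof}

These inequalities already bracket the free energy by expectations under $\mu$.

\begin{corollary}\label{cor:bracket}
Let $c\in\R$ be such that $\mu(w<c)>0$. Set
\[
m_c=\int e^{w-c}\,\1_{w<c}\,\dd\mu,\qquad h_c=L\,\frac{\J(\mu(w<c))}{m_c},
\]
with $L=\sqrt{\kappa+1}$ if $\na^2V\geqslant\alpha I_d$ and $L=20\sqrt\kappa$ otherwise. Then
\[
0\ \leqslant\ F-c-\ln m_c\ \leqslant\ \tfrac32h_c+\tfrac12h_c^2 .
\]
\end{corollary}

\begin{proof}
Take $r=F-c$ and $a=\nu(\ell>r)=\nu(w<c)$. Then $e^ra=m_c$, so that $F-c-\ln m_c=\ln(1/a)\geqslant0$. By Proposition~\ref{prop:level} or Theorem~\ref{thm:level}, $h:=\I(a)/a\leqslant h_c$.

If $a\geqslant1/2$, the concavity of $\I$ gives $\ln(1/a)\leqslant(1-a)/a\leqslant h\sqrt{\pi/2}$. Otherwise $a=1-\Phi(z)$ with $0<z\leqslant h$ by Mills' inequality, and $\ln(1/a)=z^2/2+\ln(\sqrt{2\pi}\,h)\leqslant h^2/2+h$.
\end{proof}

\begin{remark}
Both $m_c$ and $\mu(w<c)$ are means of observables with values in $[0,1]$, for which confidence intervals are standard. The quantity $c+\ln m_c$ is the limit of the truncated harmonic mean estimator of Gelfand and Dey~\cite{GD}. Corollary~\ref{cor:bracket} thus bounds the truncation bias of this estimator without drawing from $\nu$.
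\end{remark}

\subsection{Finite number of samples}

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that, under the assumptions of Section~\ref{sec:pre}, for all $n\geqslant1$ and $\eta\in(0,1/18]$, with probability at least $1-6e^{-n\eta}$,
\[
W-\eta\ \leqslant\ F\ \leqslant\ W+C\kappa(s^2+\eta).
\]
\end{theorem}

Even for log-concave $\nu$, this does not follow from Theorem~\ref{thm:sharp}. A remote well that no sample visits can make $\Var_\mu(w)$ arbitrarily large without affecting $s^2$. We therefore work with medians and truncated moments.

\begin{proof}
Expectations are under $\mu$, and $\widehat\E$ denotes the average over the samples. Let $b$ be a median of $\ell$ and $Y=\ell-b$. Let $\Delta$ be a median of $|Y|$, let $\bar Y$ be the projection of $Y$ on $[-1,1]$, and let $v=\E\bar Y^2$. The constants $C_1,C_2$ are universal.

\emph{Step 1: we show that $b\leqslant C_1\kappa(1+\Delta)^2$.} We may assume that $r_0:=b-\Delta-1\geqslant1$. The interval $[b-\Delta,b+\Delta]$ contains $\ell$ with probability at least $1/2$. It is covered by at most $2\Delta+2$ intervals $(r,r+1]$ with $r\geqslant r_0$. By~\eqref{eq:anti}, $1/2\leqslant66(1+\Delta)\sqrt{\kappa/r_0}$, and the claim follows.

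\emph{Step 2: we show that $b+\E\bar Y\leqslant C_2\kappa v$ if $v\leqslant1/4$.} If $v=0$ then $\ell$ is constant, hence zero, so assume that $v>0$. Take $r=b-1$ and $a=\nu(\ell>r)$. We have $\mu(\ell\leqslant r)\leqslant\mu(|Y|\geqslant1)\leqslant v$ and
\[
e^ra=\E\big(e^{-Y-1}\1_{Y>-1}\big)\geqslant e^{-2}(1-v)\geqslant1/10 .
\]
Thus~\eqref{eq:level} gives $\I(a)/a\leqslant200\sqrt\kappa\,\I(v)$. With $\bar a=\min(a,1-a)$ and $R=400^2\kappa$, we get from~\eqref{eq:IJ} that
\[
(\bar a/a)^2\ln(1/\bar a)\leqslant R\,v^2\ln(1/v).
\]
If $a\leqslant1/2$, this gives $\ln(1/a)\leqslant Rv$. If $a>1/2$ and $\bar a>v$ then, since $\ln(1/\bar a)\geqslant1/2$,
\[
\ln(1/v)\leqslant\big(1+2\ln(\bar a/v)\big)\ln(1/\bar a)\leqslant2(\bar a/v)\ln(1/\bar a),
\]
so that $\bar a\leqslant2Rv$. This last bound is trivial if $\bar a\leqslant v$. Since $\ln(1/a)\leqslant2\bar a$ for $a>1/2$, in all cases $\ln(1/a)\leqslant4Rv$.

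On the other hand, since $e^y\leqslant1+y+y^2$ on $[-1,1]$,
\[
a=e^{-b}\,\E\big(e^{-Y}\1_{Y>-1}\big)\leqslant e^{-b}\,\E e^{-\bar Y}\leqslant\exp(-b-\E\bar Y+v).
\]
Hence $b+\E\bar Y\leqslant(4R+1)v$.

\emph{Step 3: comparison with the samples.} For any function $g$, Markov's inequality shows that $\widehat\E g\leqslant\ln\E e^g+\eta$ outside an event of probability $e^{-n\eta}$. We use this for $g=-\ell$, $g=\bar Y$ and $g=-\bar Y^2$. Since $\E e^{-\ell}=1$ and $e^{-y}\leqslant1-y/2$ on $[0,1]$, we get
\begin{equation}\label{eq:chernoff}
\widehat\E\ell\geqslant-\eta,\qquad\widehat\E\bar Y\leqslant\E\bar Y+v+\eta,\qquad v\leqslant2\,\widehat\E\bar Y^2+2\eta .
\end{equation}
By Hoeffding's inequality, each of the sets $\{Y\geqslant0\}$, $\{Y\leqslant0\}$ and $\{|Y|\geqslant\Delta\}$ contains at least a third of the samples, outside an event of probability $e^{-n/18}\leqslant e^{-n\eta}$. We now assume that these six properties hold.

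Recall that $\widehat\E\ell=F-W$ and that $s^2$ is the empirical variance of $\ell$. The lower bound on $F$ is the first part of~\eqref{eq:chernoff}. A third of the samples lie on each side of $b$, so $(\widehat\E\ell-b)^2\leqslant3s^2$. Consequently
\[
\widehat\E Y^2\leqslant4s^2,\qquad\Delta^2\leqslant12s^2,\qquad v\leqslant8s^2+2\eta .
\]
If $v\leqslant1/4$, we use $Y\leqslant\bar Y+Y^2$, \eqref{eq:chernoff} and Step~2 to get
\[
F-W=b+\widehat\E Y\leqslant(C_2\kappa+1)v+\eta+4s^2 .
\]
If $v>1/4$, then $s^2+\eta>1/32$, and Step~1 gives
\[
F-W\leqslant b+\sqrt3\,s\leqslant C_1\kappa(2+24s^2)+\sqrt3\,s .
\]
In both cases the right-hand side is at most $C\kappa(s^2+\eta)$.
\end{proof}

\begin{remark}
Letting $n\to\infty$ with $\eta=n^{-1/2}$ shows that $\KL(\mu|\nu)\leqslant C\kappa\Var_\mu(w)$ holds without log-concavity. The proof above gives $C=10^7$, which we have not tried to optimize. For numerical purposes, Corollary~\ref{cor:bracket} should be preferred.
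\end{remark}

\begin{corollary}\label{cor:weights}
In the setting with $K$ modes of Section~\ref{sec:bars}, the probability that all the samples lie in their own domain while~\eqref{eq:certK} fails is at most $7Ke^{-n\eta}$.
\end{corollary}

\begin{proof}
Set $e_k=-\ln\int_{\mathcal D_k}e^{-U}-W_k=F_k-W_k-\ln\mu_k(\mathcal D_k)$. If $-\ln\mu_k(\mathcal D_k)>\eta$, the $n$ samples of mode $k$ all lie in $\mathcal D_k$ with probability at most $e^{-n\eta}$. Otherwise, by Theorem~\ref{thm:main}, outside an event of probability $6e^{-n\eta}$,
\[
-\eta\leqslant e_k\leqslant C\,\frac{\beta+\lambda}\alpha\,(s_k^2+\eta)+\eta .
\]
It remains to notice that $\ln(p_k/q_k)=e_k-\ln\sum_jq_je^{e_j}$ is at most $\max_je_j-\min_je_j$ in absolute value.
\end{proof}

\begin{remark}
No separation of the modes is assumed in Corollary~\ref{cor:weights}, since it is observed on the samples. If the samples come instead from the hard restrictions of $e^{-U}$ to the $\mathcal D_k$'s, conditioning shows that the bound on the failure probability is divided by $\prod_k\mu_k(\mathcal D_k)^n$. This factor is close to $1$ for separated modes. With inexact local samplers, one adds the total variation distance between the joint law of the held-out samples and the ideal one.
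\end{remark}

\section{Optimality}\label{sec:ex}

\subsection{A Gaussian example}

Let $\nu=\gamma$, $a>0$, $c\in\{1,\kappa\}$, and let $\omega$ be a unit vector. Let $\mu$ be the Gaussian measure that is standard on $\omega^\perp$ and under which, independently, $z=\omega\cdot x$ is distributed as $a\sqrt c+G/\sqrt c$, with $G\sim\mathcal N(0,1)$. Normalize the energy as $U=F_c-\ln\mu$, with $F_c=(ca^2+\ln c)/2$. Then $I_d\leqslant\na^2U\leqslant\kappa I_d$, the free energy is $F_c$, and
\begin{equation}\label{eq:ex}
w=-aG+\frac12\Big(1-\frac1c\Big)G^2 .
\end{equation}
For $c=\kappa$ and $a\to\infty$,
\[
\Var_\mu(w)\sim a^2,\qquad\KL(\mu|\nu)\sim\kappa a^2/2,\qquad\KL(\nu|\mu)\sim\kappa^2a^2/2 .
\]
Both constants in Theorem~\ref{thm:sharp} are therefore optimal, and so is the power of $\kappa$ in front of $s^2$ in Theorem~\ref{thm:main}.

\subsection{Other estimators}

One could hope to do better by using the positions of the samples as well. In high dimension they do not help.

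\begin{proposition}\label{prop:lower}
Fix $n\geqslant1$ and $\kappa>1$, and let $\nu=\gamma$. Take $a$ large enough, and then $d$ large enough. For any measurable function $\widehat F$ of $(x_j,U(x_j))_{j\leqslant n}$, there is a quadratic $U$ with $I_d\leqslant\na^2U\leqslant\kappa I_d$ and $\Var_\mu(w)\leqslant a^2+1$ such that
\[
\PP\Big(|\widehat F-F|\geqslant\frac{\kappa-1}4\,a^2\Big)\geqslant\frac13 .
\]
\end{proposition}

\begin{proof}
In the previous example, draw $\omega$ uniformly on the sphere. The data are equivalent to $(x_j,w(x_j))_{j\leqslant n}$. By~\eqref{eq:ex} and Scheff\'e's lemma, $w/a$ converges in total variation to $\mathcal N(0,1)$ as $a\to\infty$. Fix $a$ so large that the laws of $(w(x_j))_{j\leqslant n}$ for $c=1$ and $c=\kappa$ are within distance $1/6$.

The vector $(w(x_j))_j$ is a function of $\mathbf z=(\omega\cdot x_j)_j$. Given $\mathbf z$, the law of $(x_j)_j$ is invariant under simultaneous orthogonal transformations, so it is determined by the law of the Gram matrix. This matrix is $\mathbf z\mathbf z^{T}+\Gamma$, where $\Gamma$ is an independent $n\times n$ Wishart matrix with $d-1$ degrees of freedom.

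The matrix $\Gamma$ is a sum of i.i.d.\ terms and has a density for $d>n$. By the central limit theorem in total variation, $(\Gamma-(d-1)I_n)/\sqrt d$ converges to a non-degenerate Gaussian symmetric matrix. The shift by $\mathbf z\mathbf z^T$ is thus negligible as $d\to\infty$. Up to a vanishing error in total variation, the positions are then independent of $\mathbf z$, with a law that does not depend on $c$.

For large $d$, the two laws of the data are therefore within distance $1/3$. Since $F_\kappa-F_1>(\kappa-1)a^2/2$, the two events $\{|\widehat F-F_c|<(\kappa-1)a^2/4\}$ are disjoint. One of them has probability at most $2/3$ under the corresponding law. This holds on average over $\omega$, hence for some $\omega$.
\end{proof}

\section{Conclusion}

For an energy with curvature bounded from above, the terms averaged by the reweighting method of~\cite{M} carry their own error bar. If they are nearly constant on a few held-out samples, the weights are nearly correct, in any dimension. This does not make density estimation easier, but it allows any smooth estimate without bottleneck to be validated after the sampling budget is spent.

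Some limitations remain. The constant $\beta$ must be known and global, which excludes singular interactions such as the Lennard-Jones potential. The samples must be held out from the fit, and the bounds have not been tested numerically. On the theoretical side, we do not know whether the factor $20$ in~\eqref{eq:level} can be replaced by $1$ for strongly log-concave $\nu$.

\end{document}
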